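\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}

\title{Conditioning infinite-dimensional diffusions without smoothness:\\ a sharp criterion for pathwise solvability}
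\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doob's $h$-transform turns a function-valued diffusion and an observation into a new stochastic differential equation (SDE) whose drift contains a score. The transform identifies the law of the conditioned process, but it does not say whether the new SDE determines its solution from the noise. We condition mild solutions with multiplicative and possibly degenerate noise, assuming no smoothness of $h$. We prove that the conditioned SDE has a unique solution, adapted to its noise, whenever the Gaussian noise sensitivity of the likelihood at angle $\theta$ is $o(\theta\sqrt{\log(1/\theta)})$. This rate is optimal. For Lipschitz coefficients, the criterion covers every Lipschitz likelihood and, for almost every radius, exact conditioning on a neighbourhood of an arbitrary target set. The conclusion can fail for a likelihood that is H\"older continuous of every order below one on bounded sets.
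\end{abstract}

\section{Introduction}

An elliptic diffusion in $\R^d$ smooths its observations. Even when the likelihood is the indicator of a set, the function $h$ in Doob's transform is regular before the final time, and the conditioned SDE can be solved by standard methods. Function-valued diffusions often have no such smoothing. \citet[Theorem 5.1]{baker24} derived the conditioned SDE in a Hilbert space under three restrictions: the solution is analytically strong, $h$ is strictly positive, and $h$ is of class $C^{1,2}$. Their conclusion is that the original process solves the conditioned SDE after a change of measure.

This paper removes the three restrictions and strengthens the conclusion. A change of measure produces a solution together with its driving noise, whereas a sampler draws the noise first and computes the path from it. Such computations can converge to a solution only if that solution is a function of the noise. We show that conditioning can destroy this property, and we find the optimal bound on the roughness of the likelihood that preserves it.

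Roughness is measured by rotating the driving noise through a small angle $\theta$ towards an independent copy and recording the mean change in the likelihood. Divide this change by $\theta\sqrt{\log(1/\theta)}$ and call the lower limit $\kappa$. Our main estimate is that two solutions of the conditioned SDE with the same noise differ with probability at most $C\kappa$, where $C$ is universal. Examples attain this bound up to the value of $C$.

One application is the stochastic shape model of \citet{baker24}, in which a closed curve is moved by smooth multiplicative noise. For almost every tolerance that is met with positive probability, the curve conditioned to end within that tolerance of a target shape is the unique pathwise solution of an SDE. Differentiability of the transition operator does not have to be checked.

\section{Related work and contributions}

\subsection{Related work}

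\citet[Theorem 3.2]{pieper25} extend the transform to mild solutions with additive noise and Lipschitz drift. They allow $h$ to be non-harmonic, and require it to be positive, to lie in the domain of the generator, and to have a continuous Fr\'echet derivative of polynomial growth. \citet{pieper26} and \citet{baker26} verify differentiability for particular generative models. \citet{fuhrman03} studies conditioning in Hilbert spaces through backward SDEs, and \citet{ft05} identify the martingale integrand with a set-valued directional gradient when the data are Lipschitz. At the level of laws, it is classical that conditioning adds a drift, and that the drift is Markovian in a Markovian setting \citep{cjps80,follmer86,leonard11}. See also \citet{aydin26} for degenerate diffusion models.

Whether the solution is a function of its noise is the question of invertibility of an adapted shift of Wiener space. The answer is negative in general \citep{tsirelson75}. \citet{ustunel09} characterises invertibility by an equality between entropy and energy. Known sufficient conditions include continuous differentiability of the drift along the Cameron--Martin space, exponential integrability of its squared Malliavin derivative \citep{uz07}, and $1$-convexity of the negative log-density \citep{ustunel14}.\footnote{Theorem 12 in the arXiv version of \citet{ustunel14} asserts that conditioning Wiener measure on a non-trivial convex set never gives an invertible shift. This conflicts with our results. The assertion already fails for $\{W(1)>0\}$, whose drift is Lipschitz in space with constant $1/(1-t)$.} Forward--backward SDEs give related results for Lipschitz data in finite dimensions \citep{delarue02,ft04}. Our condition involves only the likelihood, needs no convexity, and admits discontinuities. We know of no earlier result that covers all densities of bounded variation on Wiener space, or that locates the threshold.

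Several ingredients of the proofs have precedents. Comparing the backward component along two solutions is standard for forward--backward SDEs. Linear interpolation of shifts and the use of Lusin's theorem appear in \citet{uz07}. Gaining the square root of a logarithm by summing over dyadic scales is familiar from transport equations \citep{bj18}. Lemma~\ref{lem:smooth} adapts the thresholding of a smoothed indicator used by \citet{know14} and \citet{neeman14}. The rotation of the noise in Lemma~\ref{lem:rotate} is the coupling studied by \citet{gy21}. Our counterexample is a continuous variant of Tsirelson's.

\subsection{Contributions}
\begin{enumerate}
\item We bound the probability that two conditioned solutions separate by the noise sensitivity of the likelihood. This is the main result, Theorem~\ref{thm:main}(c).
\item We show that the bound is optimal up to a constant (Theorem~\ref{thm:sharp}).
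\item We identify the drift with the score for mild solutions with multiplicative noise, using only differentiability of $h$ at the current state.
\item We obtain pathwise solutions for exact and inexact matching, and show that conditioned discretisations converge to them.
\end{enumerate}

\section{Problem Statement}

Let $H$ and $U$ be separable Hilbert spaces and let $W$ be a cylindrical Wiener process on $U$. A $Q$-Wiener process is covered by replacing $U$ with $Q^{1/2}(U)$. Consider
\begin{equation}\label{eq:sde}
\dd X(t)=[AX(t)+F(t,X(t))]\,\dd t+B(t,X(t))\,\dd W(t),\qquad X(0)=\xi_0\in H,
\end{equation}
on $[0,T]$. Here $A$ generates a strongly continuous semigroup $S$, the map $F$ is Borel, $B(t,x)\in L(U,H)$, and $(t,x)\mapsto B(t,x)e$ is Borel for each $e\in U$. The mild form of the equation is
\begin{equation}\label{eq:mild}
X(t)=S(t)\xi_0+\int_0^tS(t-s)F(s,X(s))\,\dd s+\int_0^tS(t-s)B(s,X(s))\,\dd W(s).
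\end{equation}
Call a predictable process \emph{admissible} if its paths lie in $L^2(0,T;H)$ and, for each $t$, almost surely the first integrand in \eqref{eq:mild} is integrable and the second has square-integrable Hilbert--Schmidt norm. An admissible process \emph{solves \eqref{eq:sde} up to a stopping time} $\sigma\le T$ if, for each $t$, \eqref{eq:mild} holds almost surely on $\{t\le\sigma\}$. It is a mild solution if this holds with $\sigma=T$. Our standing assumption is unique solvability.

\begin{assumption}\label{a:unique}
There is a map $\Phi$, predictable for the canonical filtration, with the following property on every stochastic basis carrying a cylindrical Wiener process $W$. The process $X(t)=\Phi_t(W)$ is a mild solution, and any process solving \eqref{eq:sde} up to $\sigma$ equals $\Phi_t(W)$ almost surely on $\{t\le\sigma\}$, for each $t$.
\end{assumption}

For the applications we use the usual Lipschitz conditions, which imply Assumption~\ref{a:unique} (Appendix~\ref{app:background}).

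\begin{assumption}\label{a:lip}
There are $L<\infty$ and $K\in L^2(0,T)$ such that, for all $s,x,y$ and $t>0$,
\begin{align*}
|F(s,x)-F(s,y)|&\le L|x-y|, & |F(s,x)|+\|B(s,x)\|_{L(U,H)}&\le L(1+|x|),\\
\|S(t)(B(s,x)-B(s,y))\|_{\HS}&\le K(t)|x-y|, & \|S(t)B(s,0)\|_{\HS}&\le K(t).
\end{align*}
\end{assumption}

This includes the heat equation on an interval with space-time white noise and a bounded Lipschitz noise coefficient. It also includes the shape model $(B(x)f)(z)=\int_{\R^2}k(x(z),y)f(y)\,\dd y$ on $L^2(\mathbb S^1;\R^2)$ with a Gaussian kernel $k$.

Given a Borel map $u:[0,T]\times H\to U$, the conditioned SDE is
\begin{equation}\label{eq:cond}
\dd Y=[AY+F(t,Y)+B(t,Y)u(t,Y)]\,\dd t+B(t,Y)\,\dd\hW,\qquad Y(0)=\xi_0.
\end{equation}
A \emph{solution} is an admissible process $Y$, on any stochastic basis with a cylindrical Wiener process $\hW$, that satisfies the mild form of \eqref{eq:cond} and has $\int_0^T|u(t,Y(t))|^2\dd t<\infty$ almost surely. We call \eqref{eq:cond} \emph{pathwise solvable} if every such basis carries exactly one solution up to modification, and this solution is adapted to the augmented filtration of $\hW$.

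\begin{problem}\label{p:law}
(Representation) Given a likelihood, find $u$ such that \eqref{eq:cond} describes the conditioned process, and relate $u$ to the score.
\end{problem}

\begin{problem}\label{p:path}
(Solvability) Determine how rough the likelihood may be if \eqref{eq:cond} is to be pathwise solvable.
\end{problem}

\section{Background}

\subsection{Wiener space}

Fix an orthonormal basis of $U$ and identify $W$ with its sequence of coordinates. It is then a random element of the Polish space $\WW=C_0([0,T];\R)^{\dim U}$, with law $\gamma$. We realise $X$ on this space, so that $\PP=\gamma$ and $\{\cF_t\}$ is the augmented natural filtration. Predictable processes are always taken in versions that are predictable for the canonical filtration. Their value at $(t,w)$ thus depends only on $w|_{[0,t]}$.

Let $\cH=L^2(0,T;U)$. For $k\in\cH$, write $\int k$ for the path $t\mapsto\int_0^tk(s)\,\dd s$. A \emph{cylinder function} has the form $G(w)=g(w(f_1),\dots,w(f_d))$, where $g\in C^1_b(\R^d)$ and the $f_i\in\cH$ are orthonormal step functions involving finitely many basis vectors. Here $w(f)=\int_0^T\langle f,\dd w\rangle$ is a finite sum of increments. The gradient of $G$ is $DG=\sum_i(\partial_ig)f_i$, and $\|DG\|_1=\E|DG|_\cH$.

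\subsection{Noise sensitivity}

Let $\widetilde W$ be an independent copy of $W$ and put $W^\theta=W\cos\theta+\widetilde W\sin\theta$. For $\Psi\in L^1(\gamma)$ define
\begin{equation}\label{eq:kappa}
\NS_\theta(\Psi)=\E|\Psi(W^\theta)-\Psi(W)|,\qquad
\kappa(\Psi)=\liminf_{\theta\downarrow0}\frac{\NS_\theta(\Psi)}{\theta\sqrt{\log(1/\theta)}}.
\end{equation}
For $\Psi,\Psi'\in L^1(\gamma)$ and a cylinder function $G$,
\begin{equation}\label{eq:pisier}
|\NS_\theta(\Psi)-\NS_\theta(\Psi')|\le2\|\Psi-\Psi'\|_1,\qquad \NS_\theta(G)\le\theta\|DG\|_1.
\end{equation}
The first bound is the triangle inequality. The second, due to \citet{pisier86}, follows by differentiating in $\theta$, since $\partial_\theta W^\theta$ is a Wiener process independent of $W^\theta$. By approximation it holds for every integrable functional with an integrable Malliavin derivative. More generally, $\NS_\theta(\Psi)=O(\theta)$, and so $\kappa(\Psi)=0$, whenever $\Psi$ is an $L^1$ limit of cylinder functions with $\|DG\|_1$ bounded. This covers the functions of bounded variation on Wiener space \citep{fh01}, among them indicators of sets of finite perimeter.

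\section{Method}

We first solve Problems~\ref{p:law} and~\ref{p:path} for a given function $h$. We then check the criterion for the functions arising in exact and inexact matching, and finally turn to discretisation.

\subsection{Doob's $h$-transform without smoothness}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{a:unique} hold. Let $h:[0,T]\times H\to[0,\infty)$ be a Borel function such that $h(t,X(t))$ is a martingale of mean one. Put $\Psi=h(T,X(T))$ and $\dd\hP=\Psi\,\dd\PP$. There is a Borel map $u:[0,T]\times H\to U$ with the following properties.
\begin{enumerate}
\item[(a)] Under $\hP$, the process $\hW=W-\int u(\cdot,X)$ is a cylindrical Wiener process and $X$ solves \eqref{eq:cond}. Every solution of \eqref{eq:cond}, jointly with its noise, has the same law as this one.

\item[(b)] Suppose that Assumption~\ref{a:lip} holds, or that $\int_0^T(|F(t,X(t))|+\|B(t,X(t))\|_\HS^2)\,\dd t<\infty$ almost surely. Then, for almost every $t$ and $\hP$-almost surely,
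\begin{equation}\label{eq:score}
u(t,X(t))=B(t,X(t))^*\nabla\log h(t,X(t))
\end{equation}
whenever $h(t,\cdot)$ is Fr\'echet differentiable at $X(t)$.

\item[(c)] There is a universal constant $C$ such that any two solutions $Y,Y'$ of \eqref{eq:cond}, on a common stochastic basis with probability $\QQ$ and with the same noise, satisfy
\begin{equation}\label{eq:main}
\QQ\big(Y\ne Y'\text{ in }L^2(0,T;H)\big)\le C\,\kappa(\Psi).
\end{equation}
If $\kappa(\Psi)=0$, then \eqref{eq:cond} is pathwise solvable.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the classical argument by martingale representation and Girsanov's theorem. For (b), we shift the noise on a short interval ending at $t$ and compare the effects on $X(t)$ and on $h(t,X(t))$. For (c), we stop two solutions when their drifts are $2^{-j}$ apart in $\cH$. If the solutions separate, their density martingales differ by an amount of order $2^{-j}$ at each of these times. The corresponding directions in $\cH$ are almost orthogonal, so $n$ scales force every good approximation of $\Psi$ to have a gradient of order at least $\sqrt n$. The complete proofs are in Appendices~\ref{app:a}--\ref{app:c}.
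\end{proof}

Parts (a) and (b) contain Theorem 5.1 of \citet{baker24}. An analytically strong solution is mild and has the integrability required in (b), and their $h$ is differentiable everywhere. The existence statement in (a), and all of (b), use Assumption~\ref{a:unique} only with $\sigma=T$. Part (c) needs no regularity or non-degeneracy of the coefficients beyond Assumption~\ref{a:unique}.

\subsection{Defining the transforms}

In this subsection Assumption~\ref{a:lip} holds. For a Borel likelihood $\psi:H\to[0,\infty)$ with $0<\E[\psi(X(T))]<\infty$, set
\[
h(t,\xi)=\E[\psi(X^{t,\xi}(T))]\,/\,\E[\psi(X(T))],
\]
where $X^{t,\xi}$ starts from $\xi$ at time $t$. Infinite values, which $X(t)$ almost surely avoids, are replaced by zero. By the Markov property $h(t,X(t))$ is a martingale of mean one, and $\Psi$ is a constant multiple of $\psi(X(T))$. It remains to estimate $\kappa(\Psi)$.

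\begin{lemma}\label{lem:rotate}
The process $X^\theta=\Phi(W^\theta)$ satisfies $\E|X^\theta(T)-X(T)|^2\le c^2\theta^2$, with $c$ independent of $\theta$.
\end{lemma}

\begin{proof}
Subtract the mild equations and write the difference of the stochastic integrals as
\[
\int_0^tS(t-s)[B(s,X^\theta)-B(s,X)]\,\dd W^\theta+\int_0^tS(t-s)B(s,X)\,\dd(W^\theta-W).
\]
The process $W^\theta-W$ is $2\sin(\theta/2)$ times a cylindrical Wiener process. By It\^o's isometry, the bounded function $d(t)=\E|X^\theta(t)-X(t)|^2$ satisfies $d(t)\le c'\theta^2+c'\int_0^t(1+K(t-s)^2)d(s)\,\dd s$. Now apply the Gronwall inequality of Appendix~\ref{app:background}.
\end{proof}

\subsubsection{Exact matching}

For $\psi=\one_\Gamma$ we have $\hP=\PP(\,\cdot\mid X(T)\in\Gamma)$. Theorem~\ref{thm:main}(a) applies to every Borel set $\Gamma$ that is hit with positive probability. For sublevel sets we obtain more.

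\begin{corollary}\label{cor:exact}
Let $\phi:H\to\R$ be Lipschitz and $\Gamma_\rho=\{\phi\le\rho\}$. For almost every $\rho$ with $\PP(X(T)\in\Gamma_\rho)>0$, the SDE conditioned on $X(T)\in\Gamma_\rho$ is pathwise solvable.
\end{corollary}

\begin{proof}
By Fubini's theorem and Lemma~\ref{lem:rotate},
\[
\int_\R\NS_\theta\big(\one_{\Gamma_\rho}(X(T))\big)\,\dd\rho=\E|\phi(X^\theta(T))-\phi(X(T))|=O(\theta).
\]
Fatou's lemma along any sequence $\theta\downarrow0$ gives $\kappa=0$ for almost every $\rho$.
\end{proof}

Taking $\phi$ to be the distance to a non-empty set gives neighbourhoods of an arbitrary target. Boxes in finitely many Fourier coefficients are another example.

\subsubsection{Inexact matching}

\begin{corollary}\label{cor:inexact}
Suppose that, with $\alpha=1$ and a Borel function $\ell\ge0$ satisfying $\E[\ell(X(T))^2]<\infty$,
\begin{equation}\label{eq:holder}
|\psi(x)-\psi(x')|\le(\ell(x)+\ell(x'))\,|x-x'|^\alpha\qquad(x,x'\in H).
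\end{equation}
Then the SDE conditioned with likelihood $\psi$ is pathwise solvable.
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality and Lemma~\ref{lem:rotate} give $\NS_\theta(\Psi)=O(\theta)$.
\end{proof}

This covers Gaussian and Laplace functions of the distance to a target, without any derivatives of $F$ or $B$. Section~\ref{sec:example} shows that no exponent $\alpha<1$ is enough.

\subsection{Sampling from the conditioned process}

The next result says that discretising before conditioning recovers the conditioned process for a given noise, and not only in law.

\begin{theorem}\label{thm:discrete}
In the setting of Theorem~\ref{thm:main}, let $\kappa(\Psi)=0$. For each $N$, let $X^N$ solve an equation of the form \eqref{eq:sde} on $H$, driven by $W$ and satisfying Assumption~\ref{a:unique}. Let $h_N$ and $\Psi_N$ be as in Theorem~\ref{thm:main} for $X^N$. Suppose that $\Psi_N\to\Psi$ in $L^1$ and that $X^N(t)\to X(t)$ in probability for each $t$. If $Y^N$ and $Y$ solve the conditioned equations with a common noise, then $Y^N(t)\to Y(t)$ in probability for each $t$.
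\end{theorem}

\begin{proof}
The drifts converge in probability, and Lusin's theorem lets us pass to the limit through the solution map. See Appendix~\ref{app:discrete}.
\end{proof}

The convergence $\Psi_N\to\Psi$ is automatic when all equations use one bounded likelihood that is almost surely continuous at $X(T)$. This holds for $\one_{\Gamma_\rho}$ for all but countably many $\rho$.

\section{An example at the threshold}\label{sec:example}

The criterion cannot be relaxed, even for a Gaussian process with scalar additive noise. Take $T=2$, $U=\R$, $A=0$, $F=0$, $\xi_0=0$, and $H=\ell^2$ with basis $(\mathbf e_j)_{j\ge0}$. Put
\[
I_0=(0,1],\qquad I_j=\Big(1+\frac1{j+1},\,1+\frac1j\Big]\quad(j\ge1),\qquad B(t)=\mathbf e_j\quad(t\in I_j).
\]
Assumption~\ref{a:lip} holds. Write $c_j=|I_j|^{-1/2}\le j+1$ and $y_j=c_jx_j$ for $x\in H$. At $x=X(T)$, the $y_j$ are the normalised increments of $W$ on the intervals $I_j$, so they are independent standard normal variables.

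Fix $p\in(0,1]$ and a Lipschitz function $b:\R\to[0,1]$ with $\PP(b(y_0)=1)\ge p$ and $\E[b(y_0)]\le2p$. With the tent map $\Upsilon(s)=2\operatorname{dist}(s,\mathbb Z)$, define
\begin{equation}\label{eq:example}
\mu_j=2^{-j}\,b(y_0)\,\Upsilon(2^{j+1}y_{j+1}),\qquad \psi(x)=\exp\sum_{j\ge1}\Big(\mu_jy_j-\frac{\mu_j^2}2\Big).
\end{equation}

\begin{theorem}\label{thm:sharp}
The likelihood \eqref{eq:example} is strictly positive and $\Psi=\psi(X(T))$ has mean one. Moreover:
\begin{enumerate}
\item[(i)] for every $\alpha\in(0,1)$, \eqref{eq:holder} holds with an $\ell$ such that $\ell(X(T))$ has all moments;
\item[(ii)] $\limsup_{\theta\downarrow0}\NS_\theta(\Psi)/(\theta\sqrt{\log(1/\theta)})\le10p$;
\item[(iii)] no solution of \eqref{eq:cond} is a function of its noise, and there are two solutions with the same noise that differ with probability at least $p$.
\end{enumerate}
\end{theorem}

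\begin{proof}
The first $n$ terms of the sum approximate $\Psi$ to within $2^{-n}$ and have a gradient of order $p\sqrt n$. Under $\hP$, the fractional parts of $2^jy_j$ follow a recursion that preserves the uniform law, and so retain randomness that the noise does not contain. See Appendix~\ref{app:sharp}.
\end{proof}

Thus \eqref{eq:main} is attained up to a constant for each $p$. In particular, $\kappa(\Psi)=0$ cannot be weakened to $\kappa(\Psi)\le\varepsilon$ for any $\varepsilon>0$.

\section{Conclusion, limitations and future work}

Doob's transform for Hilbert space-valued diffusions needs neither analytically strong solutions nor a smooth function $h$. Regularity of the likelihood matters when one asks for the conditioned path as a function of the noise, and the critical noise sensitivity is $\theta\sqrt{\log(1/\theta)}$.

The criterion is optimal as a bound on noise sensitivity, but it is not necessary for an individual model: an elliptic diffusion can smooth a much rougher likelihood. Corollary~\ref{cor:exact} does not identify the exceptional radii, and Theorem~\ref{thm:discrete} gives no rate. Conditioning on an event of probability zero is covered only on intervals $[0,T']$ with $T'<T$, and only when it is given there by a function $h$ as in Theorem~\ref{thm:main}. Rates of convergence and criteria for a prescribed radius are left for future work.

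\appendix

\section{Proofs}

From here on, time is written as a subscript and ``Wiener process'' means cylindrical Wiener process on $U$. The classical results we use are stated in Appendix~\ref{app:background}.

\subsection{The conditioned law: Theorem~\ref{thm:main}(a)}\label{app:a}

Let $Z$ be the continuous version of $h(t,X_t)$, and write $Z_t=1+\int_0^t\langle\zeta_s,\dd W_s\rangle$.

\begin{lemma}\label{lem:feedback}
There is a Borel map $u$ such that $v_t(w)=u(t,\Phi_t(w))$ satisfies $\zeta_t=Z_tv_t$, $\dd t\otimes\PP$-almost everywhere.
\end{lemma}

\begin{proof}
Fix $t\in(0,T)$ and let $\cF^t$ be generated by the increments of $W$ after $t$. All measurability statements in this proof are up to null sets.

We first show that $X_T$ is $\sigma(X_t)\vee\cF^t$-measurable. Couple two Wiener processes $W^1,W^2$ as follows. We require $\Phi_t(W^1)=\Phi_t(W^2)$, and that the paths on $[0,t]$ are conditionally independent given this common value. After $t$, they share their increments, which are independent of both pasts. Use the filtration generated by $W^1$ before $t$ and by both processes from $t$ on. In it, $W^1$ is a Wiener process. The process equal to $\Phi(W^1)$ on $[0,t]$ and to $\Phi(W^2)$ on $(t,T]$ is a mild solution driven by $W^1$, by the semigroup property. Hence $\Phi_T(W^1)=\Phi_T(W^2)$. These variables are conditionally independent given the common value at $t$ and the common increments, so they are functions of those data.

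It follows that $Z_s=\E[\Psi\mid\cF_s]$ is $\sigma(X_t)\vee\cF^t$-measurable for $s\ge t$. So is $\int_t^s\zeta_{s'}\,\dd s'$, which is the covariation of $Z$ and $W$ over $[t,s]$. By Lebesgue's differentiation theorem and Fubini's theorem, the same holds for $\zeta_t$, for almost every $t$. But $\zeta_t$ is also $\cF_t$-measurable, and $\cF^t$ is independent of $\cF_t$. Thus $\zeta_t$ is $\sigma(X_t)$-measurable.

To obtain a jointly Borel version, take the conditional expectation of $\zeta/(1+|\zeta|)$ given $(t,X_t)$ under $\dd t\otimes\PP$. For almost every $t$ it agrees with the conditional expectation given $X_t$, and hence with $\zeta_t/(1+|\zeta_t|)$. Therefore $\zeta_t=z(t,X_t)$ for a Borel map $z$. Put $u=z/h$ where $h>0$, and $u=0$ elsewhere. A non-negative martingale stays at zero once it gets there, so $\zeta=0$ almost everywhere on $\{Z=0\}$. This gives $\zeta=Zv$.
\end{proof}

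Under $\hP$ we have $\inf_tZ_t>0$, so $v\in\cH$ almost surely. Define $\Theta(w)=w-\int v(w)$ if $v(w)\in\cH$, and $\Theta(w)=w$ otherwise. By Girsanov's theorem, $\hW=\Theta(W)$ is a $\hP$-Wiener process. Substituting $\dd W=\dd\hW+v\,\dd t$ in \eqref{eq:mild} shows that $X$ solves \eqref{eq:cond}. Uniqueness in law follows from the next lemma.

\begin{lemma}\label{lem:remove}
Let $(Y,\hW)$ solve \eqref{eq:cond} on a basis with probability $\QQ$. Put $a_t=u(t,Y_t)$ and $V=\hW+\int a$. Then $V$ has law $\Psi\gamma$, $Y_t=\Phi_t(V)$ almost surely for each $t$, and $\hW=\Theta(V)$. Moreover, almost surely for all $t$,
\begin{equation}\label{eq:exp}
Z_t(V)=\exp\Big(\int_0^t\langle a_s,\dd\hW_s\rangle+\frac12\int_0^t|a_s|^2\dd s\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\mathcal Z_t$ for the right side of \eqref{eq:exp}, and let $\sigma_m=T\wedge\inf\{t:\int_0^t|a|^2\ge m\}$. By Novikov's criterion, $\dd\QQ_m=\mathcal Z_{\sigma_m}^{-1}\dd\QQ$ is a probability under which $V^m=\hW+\int a\one_{[0,\sigma_m]}$ is a Wiener process. The process $Y$ solves \eqref{eq:sde}, driven by $V^m$, up to $\sigma_m$. By Assumption~\ref{a:unique}, $Y_t=\Phi_t(V^m)=\Phi_t(V)$ on $\{t\le\sigma_m\}$. Hence $a_t=v_t(V^m)=v_t(V)$ for almost every $t\le\sigma_m$.

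By Lemma~\ref{lem:feedback}, the process $Z(V^m)$ therefore solves $\dd Z=Z\langle a,\dd V^m\rangle$ with $Z_0=1$ up to $\sigma_m$. This linear equation has the unique solution $\mathcal Z$, which proves \eqref{eq:exp} up to $\sigma_m$. On $\{\sigma_m=T\}$ we have $V=V^m$ and $\dd\QQ/\dd\QQ_m=\Psi(V^m)$. Thus, for Borel $f\ge0$,
\[
\E_\QQ[f(V);\sigma_m=T]\le\E_{\QQ_m}[f(V^m)\Psi(V^m)]=\int f\Psi\,\dd\gamma.
\]
Since $\QQ(\sigma_m=T)\to1$, the law of $V$ is dominated by $\Psi\gamma$. Both are probability measures, so they are equal. The other claims follow on letting $m\to\infty$.
\end{proof}

\subsection{The score: Theorem~\ref{thm:main}(b)}\label{app:b}

Fix $e\in U$ and $t\in(0,T)$. For $r>0$ with $\varepsilon=r^2<t$, and a functional $\eta$ on $\WW$, write
\[
\eta^{[r]}(w)=\eta\Big(w+\int r^{-1}e\,\one_{(t-\varepsilon,t]}\Big).
\]
All limits below are in $\PP$-probability as $r\downarrow0$. The shift has norm $|e|$ in $\cH$, so the Cameron--Martin densities are bounded in $L^2$. Consequently $\eta_r\to0$ implies $\eta_r^{[r]}\to0$. The shift does not change $\cF_{t-\varepsilon}$-measurable variables. Every $\cF_t$-measurable $\eta$ is a limit of such variables, and so $\eta^{[r]}\to\eta$.

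We claim that, for almost every $t$,
\begin{equation}\label{eq:shift}
\frac{X_t^{[r]}-X_t}r\to B(t,X_t)e,\qquad\frac{Z_t^{[r]}-Z_t}r\to\langle\zeta_t,e\rangle.
\end{equation}

Suppose first that the integrability condition in (b) holds, and put $\beta_s=B(s,X_s)$. Almost every $t$ is almost surely a Lebesgue point of $|F(\cdot,X)|$ and of $\beta\in L^2(0,T;\HS)$. For such $t$, strong continuity of $S$ gives
\[
\frac1\varepsilon\int_{t-\varepsilon}^t\|S(t-s)\beta_s-\beta_t\|_\HS^2\,\dd s\to0.
\]
Choose $\cF_{t-\varepsilon}$-measurable $\beta^\varepsilon\to\beta_t$ in the Hilbert--Schmidt norm. Then
\[
X_t=S(\varepsilon)X_{t-\varepsilon}+\int_{t-\varepsilon}^t\beta^\varepsilon\,\dd W+R_r,\qquad R_r/r\to0.
\]
The shift fixes the first term and adds $r\beta^\varepsilon e$ to the second, while $R_r^{[r]}/r\to0$. This proves the first limit in \eqref{eq:shift}. The same argument, with $\zeta$ in place of $\beta$ and with no semigroup or drift, proves the second limit under either hypothesis of (b).

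Now suppose that Assumption~\ref{a:lip} holds. By Girsanov's theorem, $X^{[r]}$ satisfies \eqref{eq:mild} with the extra drift $r^{-1}B(s,X_s^{[r]})e\,\one_{(t-\varepsilon,t]}(s)$. The quantity $d_r=\sup_{s\le t}\|X_s^{[r]}-X_s\|_{L^2}$ is finite, because $X$ has bounded fourth moments. The two processes agree up to $t-\varepsilon$. For $s\in[t-\varepsilon,t]$, the Lipschitz bounds give
\[
X_s^{[r]}-X_s=\frac1r\int_{t-\varepsilon}^sS(s-s')B(s',X_{s'})e\,\dd s'+R_{r,s},\qquad
\|R_{r,s}\|_{L^2}\le\big(c\varepsilon+(1+|e|)\|K\|_{L^2(0,\varepsilon)}\big)d_r.
\]
The integral term is $O(r)$ in $L^2$, uniformly in $s$. Hence $d_r=O(r)$ and $\|R_{r,t}\|_{L^2}=o(r)$. Lebesgue differentiation of $s\mapsto B(s,X_s)e$ now gives the first limit in \eqref{eq:shift}.

Let $E_m$ be the set of $x$ such that $|h(t,x')-h(t,x)|\le m|x'-x|$ whenever $|x'-x|<1/m$. This set is closed. Applying $\eta^{[r]}\to\eta$ to $\eta=\one_{E_m}(X_t)$ gives $\PP(X_t\in E_m,\ X_t^{[r]}\notin E_m)\to0$. Also $h(t,X_t^{[r]})=Z_t^{[r]}$ almost surely. On $\{X_t\in E_m\}$, outside an event of vanishing probability, we therefore have
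\[
\big|h(t,X_t+rB(t,X_t)e)-Z_t^{[r]}\big|\le m\big|X_t+rB(t,X_t)e-X_t^{[r]}\big|.
\]
Together with \eqref{eq:shift}, this yields
\[
\frac{h(t,X_t+rB(t,X_t)e)-h(t,X_t)}r\to\langle\zeta_t,e\rangle\qquad\text{on }\Big\{X_t\in\bigcup_mE_m\Big\}.
\]
Every point of Fr\'echet differentiability lies in some $E_m$. For each $e$ in the basis of $U$, pass to an almost surely convergent subsequence. This gives $\zeta_t=B(t,X_t)^*\nabla h(t,X_t)$ almost surely at such points. Dividing by $Z_t$, which is positive under $\hP$, proves \eqref{eq:score}.\qed

\subsection{Pathwise solvability: Theorem~\ref{thm:main}(c)}\label{app:c}

We first turn noise sensitivity into smooth approximation. It is essential that no logarithm is lost in this step.

\begin{lemma}\label{lem:smooth}
For $0\le\Psi\in L^1(\gamma)$ and $\theta\in(0,1)$, there is a cylinder function $G$ with
\[
\|\Psi-G\|_1\le2\,\NS_\theta(\Psi)+\theta,\qquad\|DG\|_1\le6\,\NS_\theta(\Psi)/\theta+1.
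\]
\end{lemma}

\begin{proof}
By martingale convergence, choose $\Psi_0=g_0(w(f_1),\dots,w(f_d))$ with $g_0\ge0$ bounded and Borel, and $\|\Psi-\Psi_0\|_1\le\theta/12$. Let $\gamma_d$ be the standard Gaussian measure on $\R^d$. For $0\le y\le\sup g_0$, put
\[
\iota_y=\one_{\{g_0>y\}},\qquad\pi_y(x)=\int\iota_y(x\cos\theta+z\sin\theta)\,\gamma_d(\dd z).
\]
The function $\pi_y$ is smooth, and $\nabla\pi_y(x)=\cot\theta\int z\,\iota_y(x\cos\theta+z\sin\theta)\,\gamma_d(\dd z)$. Pairing with a unit vector shows that $|\nabla\pi_y|\le\cot\theta\le1/\theta$. Since $\iota_y$ takes only the values $0$ and $1$,
\begin{equation}\label{eq:layer}
\iint|\pi_y-\iota_y|\,\dd\gamma_d\,\dd y
=\iiint|\iota_y(x\cos\theta+z\sin\theta)-\iota_y(x)|\,\gamma_d(\dd z)\,\gamma_d(\dd x)\,\dd y=\NS_\theta(\Psi_0).
\end{equation}
Let $\chi(s)=3s^2-2s^3$. For $s\in[0,1]$ and $\iota\in\{0,1\}$, we have $|\chi(s)-\iota|\le2|s-\iota|$ and $|\chi'(s)|=6s(1-s)\le6|s-\iota|$. Let $G$ be the cylinder function given by $g=\int_0^{\sup g_0}\chi(\pi_y)\,\dd y$. As $g_0=\int\iota_y\,\dd y$, \eqref{eq:layer} gives
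\[
\|G-\Psi_0\|_1\le2\,\NS_\theta(\Psi_0),\qquad\|DG\|_1\le6\,\NS_\theta(\Psi_0)/\theta.
\]
Finally, $\NS_\theta(\Psi_0)\le\NS_\theta(\Psi)+\theta/6$ by \eqref{eq:pisier}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We may assume $\kappa(\Psi)<\infty$. Let $\{\cG_t\}$ be the filtration of the common basis, and let $a,V$ and $a',V'$ be associated with $Y$ and $Y'$ by Lemma~\ref{lem:remove}. Put
\[
k=a'-a,\qquad q_t=\int_0^t|k|^2\dd s,\qquad M_t=\int_0^t\langle k,\dd\hW\rangle,\qquad J_t=M_t+\int_0^t\langle k,a\rangle\,\dd s.
\]
Then $V'=V+\int k$, and \eqref{eq:exp} gives
\begin{equation}\label{eq:ratio}
Z_t(V')=Z_t(V)\exp(J_t+q_t/2).
\end{equation}

\emph{Step 1: interpolation.} Fix $m\ge1$. Let $\sigma$ be the first time at which $\int_0^t|a|^2\ge m$, $q_t\ge1$ or $|J_t|\ge1$, with $\sigma=T$ if there is no such time. For $\lambda\in[0,1]$, define
\[
w^\lambda=\hW+\int(a+\lambda k)\one_{[0,\sigma]},\qquad
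\dd\QQ^0=Z_\sigma(V)^{-1}\dd\QQ,\qquad
\dd\QQ^\lambda=\exp\big(-\lambda J_\sigma-\lambda^2q_\sigma/2\big)\,\dd\QQ^0.
\]
Note that $J_\sigma=\int_0^\sigma\langle k,\dd w^0\rangle$. By Novikov's criterion and Girsanov's theorem, each $\QQ^\lambda$ is a probability under which $w^\lambda$ is a $\cG_t$-Wiener process. Write $\E^\lambda$ for its expectation. The choice of $\sigma$ ensures that
\begin{equation}\label{eq:compare}
\QQ^0\le e^{3/2}\QQ^\lambda\le5\,\QQ^\lambda.
\end{equation}
On $[0,\sigma]$ we have $w^0=V$ and $w^1=V'$. For $j\ge1$, put
\[
\tau_j=\sigma\wedge\inf\{t:q_t\ge4^{-j}\},\qquad\Delta_j=\E^0\big|Z_{\tau_j}(w^1)-Z_{\tau_j}(w^0)\big|.
\]
The times $\tau_j$ decrease with $j$, and $q_{\tau_j}=q_\sigma\wedge4^{-j}$.

\emph{Step 2: a lower bound at every small scale.} Let $p_m=\QQ(q_\sigma>0)$. We show that, with a universal $c_0>0$,
\begin{equation}\label{eq:lower}
\liminf_{j\to\infty}2^j\Delta_j\ge c_0\,p_m.
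\end{equation}
Assume $p_m>0$. The density of $\QQ^0$ with respect to $\QQ$ on $\cG_{\tau_j}$ is $1/Z_{\tau_j}(V)$. By \eqref{eq:ratio}, and since $|e^x-1|\ge|x|/2$ for $x\ge-1$,
\[
2\Delta_j=2\,\E_\QQ\big|e^{J_{\tau_j}+q_{\tau_j}/2}-1\big|\ge\E_\QQ|M_{\tau_j}|-\E_\QQ\int_0^{\tau_j}|a||k|\,\dd s-4^{-j}.
\]
Let $\tau_\infty=\lim_j\tau_j$. Then $q_{\tau_\infty}=0$, so
\[
\int_0^{\tau_j}|a||k|\,\dd s\le2^{-j}\Big(\int_{\tau_\infty}^{\tau_j}|a|^2\dd s\Big)^{1/2}.
\]
The last factor is at most $\sqrt m$ and tends to zero. Hence $2\Delta_j\ge\E_\QQ|M_{\tau_j}|-o(2^{-j})$.

By bounded convergence, $4^j\E_\QQ q_{\tau_j}\to p_m$ and $16^j\E_\QQ q_{\tau_j}^2\to p_m$. We have $\E_\QQ M_{\tau_j}^2=\E_\QQ q_{\tau_j}$, and the Burkholder--Davis--Gundy inequality gives $\E_\QQ M_{\tau_j}^4\le C_4\E_\QQ q_{\tau_j}^2$. By H\"older's inequality,
\[
\E_\QQ|M_{\tau_j}|\ge\frac{(\E_\QQ M_{\tau_j}^2)^{3/2}}{(\E_\QQ M_{\tau_j}^4)^{1/2}}\ge2^{-j}\big(C_4^{-1/2}p_m+o(1)\big).
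\]
This proves \eqref{eq:lower}.

\emph{Step 3: an upper bound on average over scales.} Let $G$ be a cylinder function. Write $w\oplus_t\widetilde w$ for the path that follows $w$ up to $t$ and has the increments of $\widetilde w$ afterwards. Put
\[
G_t(w)=\int G(w\oplus_t\widetilde w)\,\gamma(\dd\widetilde w),\qquad(DG)_t(w)=\int DG(w\oplus_t\widetilde w)\,\gamma(\dd\widetilde w).
\]
Under $\QQ^\lambda$, the processes $Z_t(w^\lambda)$, $G_t(w^\lambda)$ and $(DG)_t(w^\lambda)$ are continuous $\cG_t$-martingales. Their terminal values are $\Psi(w^\lambda)$, $G(w^\lambda)$ and $DG(w^\lambda)$. Optional stopping and \eqref{eq:compare} give
\begin{equation}\label{eq:ends}
\E^0|Z_{\tau_j}(w^0)-G_{\tau_j}(w^0)|+\E^0|Z_{\tau_j}(w^1)-G_{\tau_j}(w^1)|\le6\|\Psi-G\|_1.
\end{equation}

Let $k_j=2^jk\one_{[0,\tau_j]}$. This is a $\cG_{\tau_j}$-measurable element of the unit ball of $\cH$. For $t\le\sigma$ we have $w^\lambda\oplus_t\widetilde w=(w^0\oplus_t\widetilde w)+\lambda\int k\one_{[0,t]}$. The chain rule therefore gives, path by path,
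\[
2^j\big(G_{\tau_j}(w^1)-G_{\tau_j}(w^0)\big)=\int_0^1\langle(DG)_{\tau_j}(w^\lambda),k_j\rangle_\cH\,\dd\lambda.
\]
For each $\lambda$, the integrand equals $\E^\lambda[\langle DG(w^\lambda),k_j\rangle_\cH\mid\cG_{\tau_j}]$. With \eqref{eq:compare}, \eqref{eq:ends} and Jensen's inequality, we obtain
\begin{equation}\label{eq:onescale}
2^j\Delta_j\le5\int_0^1\E^\lambda|\langle DG(w^\lambda),k_j\rangle_\cH|\,\dd\lambda+6\cdot2^j\|\Psi-G\|_1.
\end{equation}

The vectors $k_j$ are almost orthogonal:
\[
0\le\langle k_i,k_j\rangle_\cH=2^{i+j}q_{\tau_{\max(i,j)}}\le2^{-|i-j|}.
\]
Thus $|\sum_{j\le n}\pm k_j|_\cH^2\le3n$ for every choice of signs, and $\sum_{j\le n}|\langle f,k_j\rangle_\cH|\le\sqrt{3n}\,|f|_\cH$ for every $f\in\cH$. We sum \eqref{eq:onescale} and use that $w^\lambda$ has law $\gamma$ under $\QQ^\lambda$:
\begin{equation}\label{eq:upper}
\frac1n\sum_{j=1}^n2^j\Delta_j\le5\sqrt{3/n}\,\|DG\|_1+12\cdot2^n\|\Psi-G\|_1.
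\end{equation}

\emph{Step 4: comparison.} Let $\theta\downarrow0$ along a sequence attaining the lower limit in \eqref{eq:kappa}. Take $G$ from Lemma~\ref{lem:smooth} and $n=\lceil\frac12\log_2(1/\theta)\rceil$. Since $2^n\le2\theta^{-1/2}$, the last term in \eqref{eq:upper} tends to zero. The first term on the right has upper limit at most a universal multiple of $\kappa(\Psi)$. By \eqref{eq:lower}, the left side has lower limit at least $c_0p_m$. Hence $p_m\le C\kappa(\Psi)$, with $C$ independent of $m$.

On $\{q_\sigma=0\}$ we have $J_\sigma=0$ almost surely. If also $\int_0^T|a|^2<m$, then $\sigma=T$ and so $q_T=0$. Therefore $\QQ(q_T>0,\ \int_0^T|a|^2<m)\le p_m$. Letting $m\to\infty$ gives
\begin{equation}\label{eq:V}
\QQ(V\ne V')\le C\kappa(\Psi).
\end{equation}
Since $Y=\Phi(V)$ and $Y'=\Phi(V')$, this proves \eqref{eq:main}.

\emph{Step 5: adaptedness.} We follow \citet{yw71}. Let $\Pi(\widehat w,\cdot)$ be the conditional law of $W$ given $\hW=\widehat w$ under $\hP$. Because $\hW$ is an $\cF_t$-Wiener process, the restriction of $\Pi(\widehat w,\cdot)$ to paths up to time $t$ depends, almost surely, only on $\widehat w|_{[0,t]}$. Consequently, under
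\begin{equation}\label{eq:coupling}
\gamma(\dd\widehat w)\,\Pi(\widehat w,\dd w)\,\Pi(\widehat w,\dd w'),
\end{equation}
the coordinate $\widehat w$ is a Wiener process for the filtration generated by all three coordinates. The processes $\Phi(w)$ and $\Phi(w')$ solve \eqref{eq:cond} with this noise, and their associated processes are $V=w$ and $V'=w'$.

If $\kappa(\Psi)=0$, then \eqref{eq:V} gives $w=w'$. Hence $\Pi(\widehat w,\cdot)$ is a point mass at some $\Lambda(\widehat w)$, where $\Lambda$ is Borel and adapted to the augmented filtration. For any Wiener process $\hW$, the process $\Phi(\Lambda(\hW))$ is then a solution. By Lemma~\ref{lem:remove}, the pair $(\hW,V)$ has the same law for every solution. So every solution has $V=\Lambda(\hW)$ and equals $\Phi(\Lambda(\hW))$.
\end{proof}

\subsection{Discretisation: Theorem~\ref{thm:discrete}}\label{app:discrete}

Use a superscript $N$ for the objects of Appendix~\ref{app:a} that belong to the $N$th equation, and put $\nu=\Psi\gamma$. By Lemma~\ref{lem:remove}, $V^N$ has law $\Psi_N\gamma$, which converges to $\nu$ in total variation. Hence any sequence of functionals that tends to zero in $\nu$-probability also tends to zero in probability when evaluated at $V^N$.

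Doob's inequality gives $\sup_t|Z_t^N-Z_t|\to0$ in $\gamma$-probability, and so $|\zeta^N-\zeta|_\cH\to0$ in $\gamma$-probability. As $\inf_tZ_t>0$ holds $\nu$-almost surely, $|v^N-v|_\cH\to0$ in $\nu$-probability. With probability tending to one, $\Theta(V^N)-\hW=\int(v^N-v)(V^N)$. Thus $\Theta(V^N)\to\hW$ in probability. Also, the law of $\Theta(V^N)$ converges to $\gamma$ in total variation.

By Lusin's theorem, $f=\Phi_t\circ\Lambda$ is uniformly continuous on compact sets of $\gamma$-measure arbitrarily close to one. The two convergences above therefore imply $f(\Theta(V^N))\to f(\hW)=Y_t$ in probability. Finally, $\Lambda\circ\Theta$ is the identity $\nu$-almost surely, so $\Phi_t^N-f\circ\Theta=\Phi^N_t-\Phi_t\to0$ in $\nu$-probability. Evaluating at $V^N$ gives $Y_t^N-f(\Theta(V^N))\to0$ in probability.\qed

\subsection{Optimality: Theorem~\ref{thm:sharp}}\label{app:sharp}

Evaluate $y_j$ and $\mu_j$ at $x=X_T$. Define $v=0$ on $I_0$ and $v=c_j\mu_j$ on $I_j$ for $j\ge1$. This process is predictable, since $I_0$ and $I_{j+1}$ precede $I_j$. Moreover, $\int_0^Tv^2\dd t=\sum_j\mu_j^2\le1/3$ and $\Psi=\exp(\int_0^T v\,\dd W-\frac12\int_0^T v^2\dd t)$. Hence $\E\Psi=1$ and $v$ is the drift of Lemma~\ref{lem:feedback}. The normalised increments of $\hW$ are $y_0$ on $I_0$ and $\eta_j=y_j-\mu_j$ on $I_j$.

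\emph{(i)} We have $0\le\mu_j\le2^{-j}$ and $|y_j|\le(j+1)|x|$. With constants $c$ depending only on $b$ and $\alpha$,
\[
|\mu_j(x)-\mu_j(x')|\le2^{-j}\min\{1,\ c\,2^j(j+2)|x-x'|\}\le c\,2^{-j(1-\alpha)}(j+2)|x-x'|^\alpha.
\]
Summing over $j$ gives
\[
|\log\psi(x)|\le c(1+|x|),\qquad|\log\psi(x)-\log\psi(x')|\le c(1+|x|+|x'|)|x-x'|^\alpha.
\]
So \eqref{eq:holder} holds with $\ell(x)=ce^{c|x|}$. Since $X_T$ is Gaussian, $\ell(X_T)$ has all moments.

\emph{(ii)} Let $\Psi_n$ be obtained by keeping only the terms $j\le n$ in \eqref{eq:example}. It is a probability density, and a locally Lipschitz function of $(y_0,\dots,y_{n+1})$. Under $\Psi_n\gamma$, the variables $y_0,\eta_1,\dots,\eta_n$ are independent and standard normal, by Girsanov's theorem. In the coordinates $y_j$,
\[
\nabla\log\Psi_n=\sum_{j\le n}\big(\mu_j\nabla y_j+\eta_j\nabla\mu_j\big),\qquad
|\partial_0\mu_j|\le2^{-j}\operatorname{Lip}(b),\qquad|\partial_{j+1}\mu_j|\le4b(y_0),
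\]
and the other partial derivatives of $\mu_j$ vanish. Hence
\[
|\nabla\log\Psi_n|\le1+\operatorname{Lip}(b)\sum_{j\le n}2^{-j}|\eta_j|+4b(y_0)\Big(\sum_{j\le n}\eta_j^2\Big)^{1/2}.
\]
Integrating against $\Psi_n\gamma$ gives $\|D\Psi_n\|_1\le1+\operatorname{Lip}(b)+8p\sqrt n$. The relative entropy of $\Psi\gamma$ with respect to $\Psi_n\gamma$ is $\frac12\sum_{j>n}\E_{\hP}\mu_j^2\le4^{-n}/2$. Pinsker's inequality gives $\|\Psi-\Psi_n\|_1\le2^{-n}$. By \eqref{eq:pisier},
\[
\NS_\theta(\Psi)\le2^{1-n}+\theta\big(1+\operatorname{Lip}(b)+8p\sqrt n\big).
\]
Take $n=\lceil\log_2(1/\theta)\rceil$ and note that $8/\sqrt{\log2}<10$.

\emph{(iii)} Work under $\hP$ and let $E=\{b(y_0)=1\}$. Since $\hW=W$ on $[0,1]$, the event $E$ is determined by $\hW|_{[0,1]}$ and has probability at least $p$. Put $\omega_j=2^jy_j\bmod1$. On $E$,
\begin{equation}\label{eq:recursion}
\omega_j=2^j\eta_j+\Upsilon(\omega_{j+1})\pmod1.
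\end{equation}
For fixed $\eta_j$, this map of the circle preserves the uniform law.

Let $\mathcal K_n$ be generated by $\hW|_{[0,1]}$ and the increments of $\hW$ after time $1+1/n$. The variables $\eta_1,\dots,\eta_{n-1}$ are $\mathcal K_n$-measurable, while $\eta_n$ is independent of $\mathcal K_n\vee\sigma(\omega_{n+1})$. Let $\varepsilon_n$ be the total variation distance between the law of $2^n\eta_n\bmod1$ and the uniform law; then $\varepsilon_n\to0$. On $E$, the conditional law of $\omega_n$ given $\mathcal K_n$ is within $\varepsilon_n$ of uniform. By \eqref{eq:recursion}, so is that of $\omega_1$. Since $\hW$ is continuous, $\mathcal K_n$ increases to $\sigma(\hW)$. Martingale convergence shows that, on $E$, the conditional law of $\omega_1$ given $\hW$ is uniform.

As $\omega_1$ is a function of $X_T$, the solution $X$ is not a function of $\hW$. By Theorem~\ref{thm:main}(a), the same is true of every solution. Under the coupling \eqref{eq:coupling}, the two values of $\omega_1$ are conditionally independent and uniform on $E$, so they differ almost surely there. Both solutions have continuous paths, so on $E$ they also differ in $L^2(0,T;H)$.\qed

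\section{Further background}\label{app:background}

\paragraph{Martingale representation.} Every martingale in the augmented filtration of $W$ has a continuous version $Z_0+\int_0^t\langle\zeta,\dd W\rangle$, with $\zeta$ predictable and almost surely in $\cH$. See \citet[Section V.3]{ry99}; the proof is the same for countably many coordinates. We also use that It\^o integrals $\int_0^t\beta^n\dd W$ tend to zero uniformly in probability if and only if $\int_0^T\|\beta^n\|_\HS^2\,\dd t\to0$ in probability.

\paragraph{Girsanov's theorem.} Let $\hP\ll\PP$ have the continuous density process $Z=1+\int\langle\zeta,\dd W\rangle$. Then $\inf_tZ_t>0$ holds $\hP$-almost surely, and $W-\int\zeta/Z$ is a $\hP$-Wiener process. This follows from \citet[Theorem III.3.11]{js03} and L\'evy's characterisation. Stochastic integrals computed under $\PP$ agree $\hP$-almost surely with those computed under $\hP$.

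\paragraph{Gronwall's inequality.} Let $d,g\ge0$ be integrable on $[0,T]$, and suppose that $d(t)\le c+\int_0^tg(t-s)d(s)\,\dd s$ for all $t$. Then $d\le C_g\,c$, where $C_g$ depends only on $g$ and $T$. To see this, choose $\lambda$ with $\int_0^Te^{-\lambda t}g(t)\,\dd t\le1/2$ and iterate the inequality.

\paragraph{Lipschitz equations.} Under Assumption~\ref{a:lip}, Picard iteration gives a mild solution $X=\Phi(W)$ with $\sup_t\E|X_t|^n<\infty$ for every $n$ \citep[Section 7.1]{dpz14}. Suppose that $Y$ solves \eqref{eq:sde} up to $\sigma$, and let $\sigma_R=\sigma\wedge\inf\{t:\int_0^t|Y-X|^2\ge R\}$. The function $d(t)=\E[|Y_t-X_t|^2;t\le\sigma_R]$ is integrable, and satisfies the inequality above with $c=0$ and $g$ a multiple of $1+K^2$. Hence $d=0$, and letting $R\to\infty$ gives Assumption~\ref{a:unique}.

\end{document}
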